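# Assortment Optimization Under the Mallows Model: The Rank of the No-Purchase Option Decides the Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the difficulty of assortment optimization under the Mallows model depends on where the central ranking places the no-purchase option. The answer is a dichotomy. If this option is ranked first or second, an exactly optimal assortment can be computed in polynomial time, for all prices and all values of the concentration parameter. If it is ranked third, or at any fixed later position, the problem is NP-hard. The algorithm traps an optimal assortment between two threshold sets and shows that a rescaled revenue function is supermodular between them.

## 1 Introduction

A retailer that selects an assortment competes with everything else the customer could do. Choice models summarize these alternatives by a no-purchase, or outside, option. In the Mallows model, each customer's ranking is a noisy copy of a central ranking. The position of the outside option in the central ranking therefore measures the strength of the competition.

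Désir, Goyal, Jagabathula and Segev [4] introduced assortment optimization under this model and formulated it as a mixed integer program (MIP). In their experiments the outside option is ranked first, which describes a retailer with a small market share. Even then, solving the MIP took up to half an hour for 25 products.

In [4], this placement saves only a factor of $n$ in the number of MIPs to be solved. We ask whether it changes the complexity of the problem itself.

**Our results.** We answer the question for every fixed position of the outside option.

- In the first two positions, the problem is solvable exactly in polynomial time (Theorem 5.4). The degree of the polynomial is an absolute constant, independent of the prices and the concentration parameter.
- In every later position, the problem is NP-hard (Theorem 6.1).

The reason is a change of sign. Consider two low-ranked products that are each barely worth offering. When the outside option leads the ranking, they are complements for the retailer, although they are substitutes for the customer. Once an offered product and an unoffered one precede the outside option, the interaction can reverse, and it can then encode a subset-sum problem.

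**Literature review.** Exact polynomial-time algorithms are known for the multinomial logit model [11] and the Markov chain model [1]. For the Mallows model, the exact method in the literature is the MIP of [4], which has no polynomial guarantee. The journal version [5] gives approximation schemes that either need structural assumptions or depend exponentially on the price ratio or the concentration parameter. Rieger and Segev [9] give a quasi-polynomial-time approximation scheme for arbitrary instances. For the related problem with independent utilities, Bowers et al. [2] give a polynomial-time approximation scheme and prove NP-hardness. Feng and Tang [7] simplify the choice probabilities by replacing the Kendall distance. We know of no earlier exact polynomial-time algorithm for any position of the outside option.

We use three existing ideas. The integral expression in Section 3 was suggested by the product formulas of Bufetov and Chen [3] for Mallows permutations of $\mathbb Z$, which build on Gnedin and Olshanski [8]. The integral evaluated in its proof is a case of Ramanujan's $q$-beta integral. The algorithm also uses Dinkelbach's iteration for ratios [6] and submodular minimization [10].

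## 2 Model and problem statement

**Notation.** The alternatives are $0,1,\dots,n$, indexed by their position in the central ranking. One of them, $o$, is the outside option. We write $S+k$ for $S\cup\{k\}$ and $S-k$ for $S\setminus\{k\}$. For a set function $F$ and distinct $j,k\in T$, let
$$\Delta_{jk}F(T)=F(T)-F(T-j)-F(T-k)+F(T-j-k).$$
The function $F$ is supermodular on $[L,U]=\{T:L\subseteq T\subseteq U\}$ if $\Delta_{jk}F(T)\ge0$ for all $T\in[L,U]$ and $j,k\in T\setminus L$. Given a value oracle, such a function can be maximized over $[L,U]$ in polynomial time [10].

**Mallows model.** Let $\theta>0$ and $q=e^{-\theta}$. The probability of a ranking is proportional to $q$ raised to its number of inversions. We write $\mathbb P(l|S)$ for the probability that $l$ is ranked first among the members of $S$. Put $w_i=q^i$ and $w(A)=\sum_{i\in A}w_i$.

**Problem statement.** The input consists of a rational $q\in(0,1)$ and rational prices $r_0,\dots,r_n$, all in binary. An assortment is a set $S\ni o$, and we wish to maximize
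$$R(S)=\sum_{l\in S}r_l\,\mathbb P(l|S).$$
Normally $r_o=0$ and all prices are nonnegative. Our hard instances have this form, while our algorithm allows arbitrary prices.

Sorting by price does not solve the problem, even when $o=0$. Take $q=1/2$ and $r=(0,31,100,30)$. The revenue-ordered assortments $\{0,2\}$, $\{0,1,2\}$ and $\{0,1,2,3\}$ have $105R=2500$, $2430$ and $2478$, whereas $\{0,2,3\}$ has $105R=2530$.

## 3 Choice probabilities: an integral expression

For a function $h$ on $(0,\infty)$, write $\langle h\rangle=\frac{1-q}{\theta}\int_0^\infty h(x)\,dx$. Define
$$G_k^S(x)=\prod_{i\in S,\,i\le k}\frac1{1+w_ix}\prod_{i\in S,\,i>k}\frac1{1+qw_ix},\qquad G^S=G_n^S,\qquad f_l^S=\frac{w_lG_l^S}{1+qw_lx}.$$
For $l\in S$ we have $(1-q)xf_l^S=G_{l-1}^S-G_l^S$. Summing over $l$ gives
$$(1-q)\,x\sum_{l\in S}f_l^S(x)=G^S(qx)-G^S(x).\tag{1}$$

**Theorem 3.1 (Integral expression)** *For $l\in S$, we have $\mathbb P(l|S)=\langle f_l^S\rangle$.*

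The proof is in Appendix A. Rescaling $x$ shows that choice probabilities are unchanged when all indices in $S$ are shifted by the same amount.

Let $m_a(S)=\langle x^aG^S\rangle$ and $s_a(S)=m_a(S)/m_{a-1}(S)$. These are finite for $a\le|S|-2$. We repeatedly use the fact that two nondecreasing functions of $x$ have nonnegative covariance.

**Lemma 3.2 (Monotonicity)** *Let $0\in S$ and $|S|\ge5$, and omit $S$ from the notation.*

*(a) For $l\in S$ and $k<l$, the functions $f_l/f_0$ and $xf_l/G_k$ are nondecreasing.*

*(b) We have $qs_2\ge(1+q)s_1$, $s_3\ge s_2$, $qs_3\ge3s_1$, and $q\langle x^2f_0\rangle/\langle xf_0\rangle\le2s_1$.*

**Proof.** The function $\rho_i=(1+w_ix)/(1+w_{i+1}x)$ is increasing. Telescoping gives
$$\frac{f_l}{G_k}=\frac{w_l}{1+w_{k+1}x}\prod_{k<i<l,\ i\notin S}\rho_i,\qquad \frac{f_l}{G}=\frac{w_l}{1+w_{n+1}x}\prod_{l<i\le n,\ i\notin S}\rho_i^{-1}.\tag{2}$$
Since $f_0=G_0/(1+w_1x)$, the first identity proves (a).

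By (1), $\sum_l\langle x^af_l\rangle=(q^{-1}+\dots+q^{-a})m_{a-1}$. Hence $(q^{-1}+\dots+q^{-a})/s_a$ is the mean of $\sum_lf_l/G$ under the density proportional to $x^aG$. By (2), $\sum_lf_l/G$ is nonincreasing, so this mean is nonincreasing in $a$. This gives the first three inequalities in (b). Finally, by (a),
$$\frac{\langle x^2f_0\rangle}{\langle xf_0\rangle}\le\frac{\sum_l\langle x^2f_l\rangle}{\sum_l\langle xf_l\rangle}=(1+q^{-1})s_1.\qquad∎$$

## 4 Optimal assortments: a threshold characterization

Assume that $o=0$. Let $S^*$ be an optimal assortment of maximum cardinality. Small assortments can be enumerated, so we assume $|S^*|\ge5$. Define a reference price and the corresponding excess prices by
$$t=\frac{\sum_{l\in S^*}r_l\langle xf_l^{S^*}\rangle}{\sum_{l\in S^*}\langle xf_l^{S^*}\rangle},\qquad e_l=r_l-t.\tag{3}$$
For an assortment $T$ and $k\in T-0$, put
$$\mu^T=\sum_{l\in T}e_lf_l^T,\qquad d_k^T=e_kG_k^T-(1-q)\,x\sum_{l\in T,\ l>k}e_lf_l^T.$$
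Then $R(T)=t+\langle\mu^T\rangle$ and $\langle x\mu^{S^*}\rangle=0$.

Deleting $k$ multiplies $f_l^T$ by $1+qw_kx$ if $l<k$, and by $1+w_kx$ if $l>k$. Therefore
$$\mu^{T-k}=(1+qw_kx)\mu^T-w_kd_k^T,\tag{4}$$
$$R(T)-R(T-k)=w_k\langle d_k^T-qx\mu^T\rangle.\tag{5}$$
For $j<k$ in $T-0$ we have $d_k^{T-j}=(1+w_jx)d_k^T$. Applying (4) twice gives
$$\Delta_{jk}R(T)=w_jw_k\big\langle q^2x^2\mu^T-qxd_j^T-xd_k^T\big\rangle.\tag{6}$$

We use the following *crossing principle*. If $h\le0$ to the left of some point $x_0$, $h\ge0$ to its right, and $\langle h\rangle=0$, then $\langle h\varphi\rangle\le0$ for every bounded nonincreasing $\varphi$. Indeed, $h\cdot(\varphi-\varphi(x_0))\le0$.

**Theorem 4.1 (Threshold characterization)** *A product $k\ge1$ belongs to $S^*$ if and only if $\langle d_k^{S^*+k}\rangle\ge0$. Moreover, $e_k\ge0$ for all $k\in S^*-0$.*

**Proof.** If $k\in S^*$, optimality and (5) give $\langle d_k^{S^*}\rangle\ge0$. Downward induction on $k\in S^*-0$ then gives $e_k\ge0$. By Lemma 3.2(a), $\mu^{S^*}/f_0^{S^*}$ is nondecreasing. The crossing principle gives
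$$\langle x\mu^{S^*}\varphi\rangle\le0\quad\text{for every bounded nonincreasing }\varphi.\tag{7}$$

Now let $k\notin S^*$ and $T=S^*+k$, and suppose that $\langle d_k^T\rangle\ge0$. We show that $R(T)\ge R(S^*)$, contradicting the choice of $S^*$. Lowering $r_k$ only lowers $R(T)$, so we may assume $\langle d_k^T\rangle=0$. By (4),
$$\langle x\mu^T\rangle=\Big\langle\frac{x\mu^{S^*}}{1+qw_kx}\Big\rangle+w_k\Big\langle\frac{x\,d_k^T}{1+qw_kx}\Big\rangle.$$
The first term is nonpositive by (7). The second is nonpositive by the crossing principle, since $d_k^T/G_k^T$ is nonincreasing and $x/(1+qw_kx)$ is increasing. Now (5) gives $R(T)\ge R(S^*)$. ∎

## 5 Assortment optimization: a polynomial-time algorithm

The thresholds in Theorem 4.1 depend on $S^*$, so we can only approximate them. We show that the products left undecided by the approximation can be handled exactly by supermodular maximization.

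We fix three absolute constants $C$, $W$ and $K$, in that order, each sufficiently large. Constants hidden in $O(\cdot)$ do not depend on $W$, $K$ or the instance. We write $o(1)$ for a quantity that is $O(W/K)$.

Assume $|S^*|\ge K$. Let $P$ consist of the $K$ smallest elements of $S^*$, and put $z=\max P$ and $v=w_z$. Call a product $k$ *free* if $k>z$.

If $T\cap[0,z]=P$, then $(1+vx)^KG^T$ is nonincreasing. Comparison with the density proportional to $x^{a-1}(1+vx)^{-K}$ gives
$$v\,s_a(T)\le\frac a{K-a-1}\qquad(1\le a\le4).\tag{8}$$
For free $k$ and free $l\in T$, telescoping the $\rho_i$ gives
$$G^T\le G_k^T\le(1+vx)G^T,\qquad \frac{G^T}{1+vx}\le\frac{f_l^T}{w_l}\le G^T.\tag{9}$$

In this section, $m_a$ and $s_a$ without an argument refer to $S^*$. Define
$$\gamma=(1-q)s_1,\qquad\eta=vs_2=O(1/K),\qquad b_k=\sum_{l>k}w_le_l^+,$$
where $e^+=\max(e,0)$. The sequence $b_k$ is nonincreasing, and
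$$\gamma\sum_{l>z}w_l\le vs_1\le\eta.\tag{10}$$
Finally, define the threshold sets
$$\mathcal T(\tau,\beta)=P\cup\Big\{k>z:\ r_k\ge\tau+\beta\sum_{l>k}w_l(r_l-\tau)^+\Big\}.$$
Fix any two numbers with
$$1-2C\eta\le\gamma^-/\gamma\le1-C\eta,\qquad1+C\eta\le\gamma^+/\gamma\le1+2C\eta,\tag{11}$$
and put $L=\mathcal T(t,\gamma^+)$ and $U=\mathcal T(t,\gamma^-)$.

**Lemma 5.1 (Sandwich)** *We have $L\subseteq S^*\subseteq U$, and $e_l\ge0$ on $U-0$. Every $k\in U\setminus L$ has $b_k>0$ and $e_k=(1+O(\eta))\gamma b_k$. For $T\in[L,U]$ and free $k$,*
$$\sum_{l\in T,\ l>k}w_le_l=(1+O(\eta))\,b_k.$$

**Proof.** Let $k$ be free and put $b_k^*=\sum_{l\in S^*,\,l>k}w_le_l$. By (9) and $G^{S^*}/(1+vx)\le G^{S^*+k}\le G^{S^*}$,
$$\langle d_k^{S^*+k}\rangle=m_0\big[(1+O(\eta))e_k-(1+O(\eta))\gamma b_k^*\big].\tag{12}$$
Theorem 4.1 thus gives $e_k\ge(1-O(\eta))\gamma b_k^*$ if $k\in S^*$, and $e_k<(1+O(\eta))\gamma b_k^*$ otherwise.

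In particular, each $l>k$ outside $S^*$ has $e_l^+\le2\gamma b_l^*\le2\gamma b_k^*$. By (10), $b_k^*\le b_k\le(1+2\eta)b_k^*$. None of these estimates involves $C$, so choosing $C$ large gives $L\subseteq S^*\subseteq U$. Nonnegativity of $e_l$ follows from Theorem 4.1 on $P-0$ and from the definition of $U$ elsewhere.

A product $k\in U\setminus L$ satisfies $\gamma^-b_k\le e_k<\gamma^+b_k$, which proves the claims about it. Finally, each $l>k$ outside $T$ has $e_l^+\le\gamma^+b_l\le\gamma^+b_k$, and (10) gives the last claim. ∎

The next lemma is the main step. It shows that multiplying the revenue by a suitable linear function makes it supermodular near $S^*$.

**Lemma 5.2 (Local supermodularity)** *Let $F(S)=(R(S)-\lambda)Y(S)$, where $Y(S)=y+w(S)$ and $\lambda,y$ are constants. Let $T\in[L,U]$ satisfy $w(T\triangle S^*)\le2Wv$, and let $j<k$ belong to $T\setminus L$. Suppose that $\xi=1/Y(T-j-k)$ lies in $[1.1s_1,1.3s_1]$. Then*
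$$\Delta_{jk}F(T)\ge\frac{q\,s_2m_0\gamma}{4\xi}\,w_jw_k(b_j+b_k).$$

**Proof.** Put $I=T\cap S^*$ and $V=T\cup S^*$. Call a function $h$ *regular* if
$$G^V/(1+vx)^2\le h\le(1+vx)G^I.$$
Since $G^V\ge(1-2Wvx)G^I$, inequality (8) gives $\langle x^ah\rangle=(1+o(1))m_a(I)$ for $0\le a\le3$. As $G^{S^*}$ is regular, this equals $(1+o(1))m_a$.

Suppose that $I\subseteq S\subseteq V$, that $i\in S\setminus L$, and that a function $Q$ satisfies
$$G^V/(1+vx)\le QG^S\le G^I.\tag{13}$$
By (9), the functions $QG_i^S$ and $Qf_l^S/w_l$, for $l\in S$ with $l>i$, are regular. Lemma 5.1 therefore gives, for $a=0,1,2$,
$$\langle x^aQd_i^S\rangle=(1-q)b_i\big[(1+o(1))s_1m_a-(1+o(1))m_{a+1}\big].$$
Since $s_3\ge s_2\ge2s_1$, it follows that
$$\langle Qd_i^S\rangle=o(1)\,\gamma b_im_0,\qquad\langle x^aQd_i^S\rangle=-(1+o(1))(1-q)b_i(m_{a+1}-s_1m_a)\quad(a=1,2).\tag{14}$$

*Part 1: $\langle x\mu^V\rangle\le0$.* Add the elements of $V\setminus S^*$ to $S^*$ one at a time, and let $S_i$ be the set just after $i$ is added. By (4),
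$$\mu^V=\frac{\mu^{S^*}}{\prod_{i\in V\setminus S^*}(1+qw_ix)}+\sum_{i\in V\setminus S^*}w_iQ_id_i^{S_i},\qquad Q_i=\prod_{l\in(V\setminus S_i)+i}\frac1{1+qw_lx}.$$
Each pair $(S_i,Q_i)$ satisfies (13). Multiply by $x$ and integrate. The first term is nonpositive by (7), and the others are nonpositive by (14).

*Part 2: $\langle x(qx-2\xi)\mu^T\rangle\ge0$.* Remove the elements of $V\setminus T$ from $V$ one at a time. Now let $S_i$ be the set just before $i$ is removed. By (4),
$$\mu^T=Q\mu^V-\sum_{i\in V\setminus T}w_iQ_id_i^{S_i},$$
where
$$Q=\prod_{l\in V\setminus T}(1+qw_lx),\qquad Q_i=\prod_{l\in S_i\setminus(T+i)}(1+qw_lx).$$
Again each pair $(S_i,Q_i)$ satisfies (13). By (14), the term indexed by $i$ contributes
$$w_i(1-q)b_i\big[(1+o(1))\,q(m_3-s_1m_2)-(1+o(1))\,2\xi(m_2-s_1m_1)\big].$$
This is nonnegative, because $2\xi\le2.6s_1$ and Lemma 3.2(b) gives
$$q(m_3-s_1m_2)\ge qs_3(m_2-s_1m_1)\ge3s_1(m_2-s_1m_1).$$

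It remains to treat $Q\mu^V=f_0^Tg$, where $g=\mu^V/f_0^V$. The function $g$ is nondecreasing by Lemmas 3.2(a) and 5.1. Take expectations under the density proportional to $xf_0^T$. Part 1 says that $\mathbb E[g/Q]\le0$, and Lemma 3.2(b) gives $q\,\mathbb E[x]\le2s_1(T)\le2\xi$.

Let $u=w(V\setminus T)$, so that $u\xi=o(1)$. The function $1/Q+qux$ is nondecreasing and equals $1$ at $x=0$. Consequently $\mathbb E[1/Q]\ge1-2u\xi\ge1/2$, and
$$0\ge\mathbb E[g/Q]\ge\mathbb E[g]\,\mathbb E[1/Q]-qu\operatorname{Cov}(x,g).$$
Thus $\mathbb E[g]\le2qu\operatorname{Cov}(x,g)$. We conclude that
$$\mathbb E[(qx-2\xi)g]=q\operatorname{Cov}(x,g)-(2\xi-q\mathbb E[x])\,\mathbb E[g]\ge q(1-4u\xi)\operatorname{Cov}(x,g)\ge0.$$

*Part 3: the second difference.* Since $\Delta_{jk}Y=0$, expanding the product gives
$$\xi\,\Delta_{jk}F(T)=\Delta_{jk}R(T)+\xi w_j\big(R(T)-R(T-k)\big)+\xi w_k\big(R(T)-R(T-j)\big).$$
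By (5) and (6),
$$\frac{\xi\,\Delta_{jk}F(T)}{w_jw_k}=q\langle x(qx-2\xi)\mu^T\rangle-\langle qxd_j^T+xd_k^T\rangle+\xi\langle d_j^T+d_k^T\rangle.$$
The first term is nonnegative by Part 2. By (14) with $Q=1$, the second term, with its sign, is at least
$$(1-o(1))\,q(s_2-s_1)\,m_0\gamma(b_j+b_k),$$
and the third is $o(1)\,s_1m_0\gamma(b_j+b_k)$. The lemma follows from $s_1\le q(s_2-s_1)$ and $s_2-s_1\ge s_2/2$. ∎

Next we show that the whole interval $[L,U]$ is close to $S^*$. Otherwise, changing many undecided products together would increase the revenue.

**Lemma 5.3 (Undecided weight)** *Both $w(S^*\setminus L)$ and $w(U\setminus S^*)$ are at most $Wv$.*

**Proof.** If $q\le1/2$, the free products have total weight at most $v$. Let $q>1/2$ and suppose the claim fails. Then one of the two sets has a subset $A$ with $(W-1)v\le w(A)\le Wv$.

Define $F$ as in Lemma 5.2, with $\lambda=R(S^*)$ and $Y(S^*)=1/(1.2s_1)$. On every set between $S^*$ and $S^*\triangle A$, we have $Y=(1+o(1))/(1.2s_1)$. Since $F(S^*)=0$, telescoping twice gives
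$$F(S^*\triangle A)=\sum_{k\in A}F(S^*\triangle\{k\})+\sum_{\{j,k\}\subseteq A}\Delta_{jk}F(T_{jk}),$$
where each $T_{jk}$ contains $j,k$ and lies between $S^*$ and $S^*\triangle A$.

For $k\in A$, equation (12) and Lemma 5.1 give $|\langle d_k^{S^*+k}\rangle|=O(\eta)m_0\gamma b_k$. Apply (5), using $\langle x\mu^{S^*}\rangle=0$ if $k\in S^*$, and Part 1 above with $V=S^*+k$ otherwise. In both cases,
$$s_1F(S^*\triangle\{k\})\ge-O(\eta)\,m_0\gamma w_kb_k.$$
Lemma 5.2 gives $s_1\Delta_{jk}F(T_{jk})\ge\frac1{11}s_2m_0\gamma w_jw_k(b_j+b_k)$. Since $w(A-k)\ge(W-2)v$ and $vs_2=\eta$,
$$s_1F(S^*\triangle A)\ge\Big(\frac{W-2}{11}-O(1)\Big)\eta m_0\gamma\sum_{k\in A}w_kb_k.$$
For $W$ large this is positive, contradicting the optimality of $S^*$. ∎

Algorithm 1 searches for $P$, $L$, $U$ and $Y$. Each call to supermodular maximization is stopped at its polynomial time bound, so wrong guesses do no harm.

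---

**Algorithm 1** Optimal assortment when $o=0$

1. Evaluate all assortments with fewer than $K$ elements.
2. For each $K$-element set $P\ni0$:
   - (a) Put $\gamma_P=(1-q)s_1(P)$ and $\eta_P=w_{\max P}\,s_2(P)$, and form the grid
   $$\Gamma=\Big\{\gamma_P\Big(1+\frac{i\eta_P}{2n^3}\Big):\ i\in\mathbb Z,\ |i|\le2n^3(n+2C)\Big\}.$$
   - (b) List the sets $\mathcal T(\tau,\beta)$ for $\tau\in\mathbb R$ and $\beta\in\Gamma$.
   - (c) For each listed pair $L\subseteq U$ and each positive $\beta\in\Gamma$, put $Y(S)=\frac{1-q}{1.2\beta}+w(S\setminus L)$. Starting from $S=L$, repeat $N$ times: set $\lambda=R(S)$, and replace $S$ by the result of supermodular maximization of $(R-\lambda)Y$ over $[L,U]$.
3. Return the best assortment encountered.

---

**Theorem 5.4 (First or second position)** *If $o\in\{0,1\}$, an optimal assortment can be computed in time polynomial in the input length.*

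**Proof.** Let $o=0$. We show that Algorithm 1 works for some $N$ polynomial in the input length.

*Running time.* By Appendix A, $R(S)$, $\gamma_P$ and $\eta_P$ are rationals computable in polynomial time. For fixed $\beta$, each inequality defining $\mathcal T(\tau,\beta)$ is piecewise linear in $\tau$, with at most $n+1$ pieces. There are thus $O(n^2)$ values of $\tau$ at which the set can change, and step (b) takes polynomial time. All loops have polynomial length.

*The grid.* If $|S^*|<K$, step 1 finds it. Otherwise consider the correct $P$. The ratio $G^{S^*}/G^P$ is nonincreasing and lies between $1-nvx$ and $1$. Hence
$$\eta\le\eta_P,\qquad\gamma_P(1-n\eta_P)\le\gamma\le\gamma_P,$$
so the range of $\Gamma$ covers both intervals in (11).

We also have $G^{S^*}(x/n)\ge(1-vx)G^P(x)$. Multiplying by $x^2$, integrating and using (8) gives $n^3m_2\ge m_2(P)/2$. As $m_0\le m_0(P)$, the grid spacing satisfies
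$$\frac{\gamma_P\eta_P}{2n^3}=\frac{(1-q)v\,m_2(P)}{2n^3m_0(P)}\le\frac{(1-q)v\,m_2}{m_0}=\gamma\eta.$$
Therefore $\Gamma$ contains numbers $\gamma^\pm$ satisfying (11), and the corresponding $L$ and $U$ are listed.

*The iteration.* Take this pair and $\beta=\gamma^+$. By Lemma 5.3, every $T\in[L,U]$ has $w(T\triangle S^*)\le2Wv$ and $Y(T)=(1+o(1))/(1.2s_1)$. By Lemma 5.2, $(R-\lambda)Y$ is supermodular on $[L,U]$ for every $\lambda$. For $\lambda\le R(S^*)$, a maximizer $S$ satisfies
$$R(S)-\lambda\ge\frac{Y(S^*)}{Y(S)}\big(R(S^*)-\lambda\big)\ge\tfrac12\big(R(S^*)-\lambda\big).$$
Each repetition thus at least halves the gap to the optimum. All revenues have a common denominator of polynomial bit length, so the gap is zero after polynomially many repetitions.

*The second position.* Let $o=1$. By shift invariance, optimizing over assortments that omit product $0$ is an instance with the outside option first.

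For assortments containing both $0$ and $1$, equation (2) gives $\mathbb P(1|S)=q\,\mathbb P(0|S)$. Their revenues are unchanged if we replace $(r_0,r_1)$ by $(r_0-q\Lambda,\,r_1+\Lambda)$. Make this replacement with $\Lambda>2(n+1)\max_l|r_l|/q$, and run Algorithm 1 with $0$ as the mandatory alternative. Since $\mathbb P(0|S)\ge1/(n+1)$, no set omitting $1$ is optimal. Return the better of the two solutions. ∎

## 6 Assortment optimization: hardness from the third position

**Theorem 6.1 (Later positions)** *For every fixed $o\ge2$, computing an optimal assortment is NP-hard. This holds even for $q\in[1/2,2/3]$, $r_o=0$ and prices in $[0,1]$.*

The reduction encodes a graph in the digits of $q$, by means of the following lemma, proved in Appendix B.

**Lemma 6.2** *Given a graph on $m\ge2$ vertices, one can compute in polynomial time polynomially bounded integers $0<a_1<\dots<a_m\le d<D$ and rationals $q\in[1/2,2/3]$ and $\varepsilon\in(0,1/m)$ with the following property. Put $X'=\{D+a_1,\dots,D+a_m\}$, $X=\{0,\dots,d\}\cup X'$ and $Z=\sum_jq^{a_j}$. For $A\subseteq X$, let*
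$$\Phi(A)=\varepsilon|A\cap X'|-\Big(\sum_{i\in A}q^i-Z\Big)^2.$$
*If $\Phi(A)\ge\max\Phi-\varepsilon/2$, then $|A\cap X'|$ is the independence number of the graph.*

**Proof of Theorem 6.1.** With nonnegative prices, deleting a product of price zero never lowers the revenue. We therefore consider only assortments without such products. It suffices to treat $o=2$, since we can prepend $o-2$ products of price zero.

Let $B=\{0,2,3,4,5\}$, and give price $1$ to the members of $B-2$. Define $t\in(0,1)$ by (3) with $B$ in place of $S^*$. By (2), $\mu^B=f_0^B\cdot(1-t+c\rho_1)$ for a constant $c$. Since $\langle x\mu^B\rangle=0$, we have $c<0$. Thus $\mu^B$ changes sign from positive to negative, the reverse of the pattern in Section 4, and
$$\kappa=-\tfrac12q^2\langle x^2\mu^B\rangle>0.$$
By compactness of $[1/2,2/3]$, the rationals $\kappa$, $1-t$ and $m_0(B)$ are bounded above and below by positive absolute constants.

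Let $H$ be a large integer and $\sigma=q^H$. For $i\in X$, give product $H+i$ the price
$$t+\frac{\kappa\sigma}{m_0(B)}\big(2Z+q^i+\varepsilon q^{-i}\,\mathbb 1[i\in X']\big).$$
All remaining products, up to $n=H+2D$, have price zero.

For $2\in B'\subseteq B$, the revenue $R(B')=1-\mathbb P(2|B')$ is strictly increasing in $B'$. By compactness, $B$ beats each proper subset by a positive absolute constant. By Theorem 3.1, the probability that any product of $H+X$ is preferred to the outside option is at most
$$\sum_{l\in H+X}\Big\langle\frac{w_l}{(1+w_2x)(1+w_lx)}\Big\rangle=O((H+D)\sigma).$$
For large $H$, an optimal assortment therefore has the form $S=B\cup(H+A)$ with $A\subseteq X$.

Put $p_1=\sum_{i\in A}q^i\le3$ and $p_2=\sum_{i\in A}q^{2i}$. Adding $H+A$ multiplies each $f_l^B$, $l\in B$, by
$$\prod_{i\in A}(1+\sigma q^{i+1}x)^{-1}=1-q\sigma p_1x+\tfrac12q^2\sigma^2(p_1^2+p_2)x^2+O(\sigma^3x^3),$$
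uniformly in $x\ge0$. Moreover, $\langle x^3|\mu^B|\rangle=O(1)$ and $\mathbb P(H+i|S)=\sigma q^i(m_0(B)+O(\sigma))$ for $i\in A$. Hence
$$R(S)=t+\langle\mu^B\rangle-\kappa\sigma^2(p_1^2+p_2)+\kappa\sigma^2\big(2Zp_1+p_2+\varepsilon|A\cap X'|\big)+O(\sigma^3).$$
Up to a term independent of $A$, this is $\kappa\sigma^2\Phi(A)+O(\sigma^3)$.

Take $H$ to be a large constant multiple of $D+\lceil\log(1/\varepsilon)\rceil$. Then all prices lie in $[0,1]$, the instance has polynomial size, and the error is at most $\kappa\sigma^2\varepsilon/4$. An optimal assortment thus has $\Phi(A)\ge\max\Phi-\varepsilon/2$. By Lemma 6.2 it reveals the independence number, which is NP-hard to compute. ∎

**Extensions and future work.** The constant $K$ in Algorithm 1 is large, so Theorem 5.4 classifies the problem without yet offering a practical competitor to the MIP. Reducing the exponent is a natural next step. Our results concern a single Mallows model without side constraints. We do not know whether the first two positions remain tractable under a cardinality constraint.

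## A Proof of Theorem 3.1

Let $\psi_k=\prod_{i=1}^k\frac{1-q^i}{1-q}$ be the Mallows normalizing constant for $k$ alternatives, and put
$$\pi_k=q^{-k(k+1)/2}\,\psi_k\psi_{n-k}/\psi_{n+1}.$$
Fix $l\in S$. Let $c_i=1$ for $i<l$ and $c_i=q$ for $i>l$.

Consider the event that the alternatives preferred to $l$ form a given set $J$ of size $k$. There are then $\sum_{i\in J}i-\binom k2$ inversions between $J$ and its complement. There are $l-k+|\{i\in J:i>l\}|$ inversions between $l$ and the alternatives ranked below it. Summing over the orders within the two groups, the event has probability $w_l\pi_k\prod_{i\in J}c_iw_i$. Thus
$$\mathbb P(l|S)=w_l\sum_{J:\,J\cap S=\emptyset}\pi_{|J|}\prod_{i\in J}c_iw_i.$$

On the other hand, with $h(x)=\prod_{i=0}^{n+1}(1+w_ix)^{-1}$,
$$f_l^S=w_l\,h\prod_{i\notin S}(1+c_iw_ix).$$
It therefore suffices to show that $\langle x^kh\rangle=\pi_k$ for $0\le k\le n$.

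Multiply the identity $(1+x)h(x)=(1+q^{n+2}x)h(qx)$ by $x^{k-1}$ and integrate. For $1\le k\le n$, this gives
$$\frac{\langle x^kh\rangle}{\langle x^{k-1}h\rangle}=\frac{q^{-k}-1}{1-q^{n+1-k}}=\frac{\pi_k}{\pi_{k-1}}.$$
Hence $\langle x^kh\rangle=c\,\pi_k$, and so $\langle f_l^S\rangle=c\,\mathbb P(l|S)$, for a constant $c$. By (1) and Frullani's integral,
$$c=\sum_{l\in S}\langle f_l^S\rangle=\frac1\theta\int_0^\infty\frac{G^S(qx)-G^S(x)}x\,dx=1.\qquad∎$$

Every integrable function of the form $x^aG^S$ or $x^af_l^S$, with $a\ge0$ an integer, is $h$ times a polynomial of degree at most $n$. Expanding this polynomial evaluates $\langle x^aG^S\rangle$ or $\langle x^af_l^S\rangle$ exactly, as a rational number, in polynomial time.

## B Proof of Lemma 6.2

We use Liouville's inequality in the following form. Let $p$ and $\tilde p$ be nonzero integer polynomials, each of degree at most $M$ and with absolute coefficients summing to at most $2^M$. If $p(\zeta)=0\ne\tilde p(\zeta)$, then $|\tilde p(\zeta)|\ge2^{-2M^2}$. It holds because the resultant of $\tilde p$ and the minimal polynomial of $\zeta$ is a nonzero integer, and that minimal polynomial has Mahler measure at most $2^M$.

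*Encoding the graph.* Put $a_j=3(j+2mj^2)$. The differences $a_j-a_l$, for $j\ne l$, are distinct. Indeed, $(a_j-a_l)/3$ determines $j-l$ by reduction modulo $2m$, and then determines $j+l$.

Let $E$ consist of $1$, $2$ and, for the $\nu$-th edge $\{j,l\}$, the two numbers $4\nu a_m-a_j$ and $4\nu a_m-a_l$. Two elements of $E$ are within $a_m$ of each other only if they are $1$ and $2$, or come from the same edge. Consequently, for $j\ne l$, the sets $a_j+E$ and $a_l+E$ intersect exactly when $\{j,l\}$ is an edge. Also, no set $a_j+E$ contains any $a_l$.

Put $d=a_m+\max E$, and let $D$ be a large constant multiple of $d^2$. Let $g(x)=\sum_{e\in E}x^e-1$. Denote by $\alpha_0$ and $\alpha$ the positive roots of $g$ and $x^D+g$, respectively. Then $1/2<\alpha<\alpha_0<0.62$. Since $g'\ge1$ on $[0,1]$, we have $\alpha_0-\alpha\le0.62^D$.

*Exact solutions.* For $A\subseteq X$, put $I=\{j:D+a_j\in A\}$ and $p_A(x)=\sum_{i\in A}x^i-\sum_jx^{a_j}$. Substituting $\alpha^D=-g(\alpha)$ gives $p_A(\alpha)=\tilde p_A(\alpha)$, where
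$$\tilde p_A(x)=\sum_{i\in A,\ i\le d}x^i-\sum_{j\notin I}x^{a_j}-\sum_{j\in I}\sum_{e\in E}x^{a_j+e}.$$
For a given $I$, some choice of $A\cap\{0,\dots,d\}$ makes $\tilde p_A$ the zero polynomial if and only if the subtracted monomials are distinct. This happens exactly when $I$ is independent.

Suppose $\tilde p_A\ne0$. Its degree is at most $d$, and its Taylor coefficients at $\alpha_0$ have absolute value at most $2^{O(d)}$. By Liouville's inequality, the first nonzero one has absolute value at least $2^{-O(d^2)}$. Since $0<\alpha_0-\alpha\le0.62^D$, the corresponding term dominates the Taylor expansion at $\alpha$, so $\tilde p_A(\alpha)\ne0$. A second application of Liouville's inequality gives $|p_A(\alpha)|\ge\delta$, where $\delta=2^{-2D^2}$.

*Rounding.* Put $\varepsilon=\delta^2/(8m)$. On $[1/2,2/3]$, both $p_A$ and $p_A'$ are bounded by absolute constants. Bisection therefore finds, in polynomial time, a rational $q$ in this interval with $|p_A(q)^2-p_A(\alpha)^2|\le\varepsilon/8$ for all $A$.

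If $\tilde p_A\ne0$, then $\Phi(A)<0$. If $\tilde p_A=0$, then $I$ is independent and $\varepsilon(|I|-\frac18)\le\Phi(A)\le\varepsilon|I|$. Every independent set arises in this way. Hence $\Phi(A)\ge\max\Phi-\varepsilon/2$ forces $I$ to be a maximum independent set. ∎
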